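\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{1,\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}{\quad\text{s.t.}\quad}

\title{Direct Proofs for Locally Sparse Reconstruction\\
with the $\ell^{1,\infty}$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives short proofs of the two central theorems of Heins, Moeller and
Burger on $\ell^{1,\infty}$-regularization. The first states that a bound on
the row sums of a nonnegative matrix can be replaced by an
$\ell^{1,\infty}$-penalty. We write down the penalty parameter and verify it
with one convex combination. The second states that locally 1-sparse matrices
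are recovered under a scaling condition on the dictionary. We obtain it from
one inner product per row.

Both theorems are proved in full generality, without a separation theorem,
a duality theorem or optimality conditions. The arguments also show that two
hypotheses of the first theorem can be dropped, and they add a uniqueness
statement to the second.
\end{abstract}

\section{Introduction}

In dynamic and spectral imaging, the signal in each pixel is often a
combination of very few elements of a known dictionary. If the coefficients of
pixel $i$ form the $i$th row of $U\in\R^{M\times N}$, reconstruction amounts to
solving
\[
  AUB^T=W ,
\]
where $A\in\R^{L\times M}$ models the measurement, the columns
$b_1,\dots,b_N$ of $B\in\R^{T\times N}$ form the dictionary, and
$W\in\R^{L\times T}$ contains the data. To favor sparsity in every row, Heins,
Moeller and Burger \cite{HMB} proposed the regularizer
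\[
  \nrm{U}=\max_{1\le i\le M}\sum_{j=1}^N|u_{ij}| .
\]
The conclusions of their paper emphasize two theoretical results. The
\emph{equivalence theorem} \cite[Theorem~7]{HMB} connects the penalized model
with the row-constrained model that their algorithm solves. The \emph{recovery
theorem} \cite[Theorem~11]{HMB} shows that, for injective $A$ and a suitably
scaled dictionary, a locally 1-sparse solution is optimal for the convex model.
We prove both. Numbers of statements in \cite{HMB} refer to the arXiv version.

\subsection{Contributions}

In \cite{HMB} the equivalence theorem is inferred from four lemmas, which treat
the continuity, monotonicity and limits of the norm of the penalized minimizer
and the activity of the constraint. The continuity lemma fails for some
nonsmooth functionals covered by the theorem, see Remark~\ref{rem:jump}. The
theorem itself is correct, being an instance of the classical relation between
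constrained and penalized convex problems. The shortest treatments of this
relation that we know take one of the following routes.
\begin{itemize}
\item \emph{Lagrangian duality} (cf.\ \cite[Section~28]{Rock} and Kloft et
al.\ \cite[Proposition~11]{Kloft}). The work lies in the existence of a
multiplier under Slater's condition. In the usual proof one builds two auxiliary
convex sets, applies a separation theorem, determines the signs of the normal
vector and excludes a vertical hyperplane.
\item \emph{Epigraphical projection} (cf.\ Ciak, Shafei and Steidl
\cite{CSS}). One regards the optimal value as a function of the bound, proves
that this function is convex, invokes the existence of a subgradient, and
translates the subgradient inequality back to the original problem.
\item \emph{Subdifferential calculus} (cf.\ Lorenz and Worliczek
\cite[Remark~2.6]{LW}). One combines the optimality condition with the theorem
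describing the normal cone of a sublevel set.
\end{itemize}
Our proof needs none of these auxiliary objects or theorems. It defines the
parameter as an infimum of difference quotients and checks the claim on one
convex combination of two matrices. The device itself is old, and we claim no
new principle. It is how one finds a supporting line of a convex function of one
variable, and it is the one-dimensional extension step in the Hahn--Banach
theorem \cite[Theorem~3.2]{Rudin}. It can also be read as Fourier--Motzkin
elimination of a single unknown; Basu, Martin and Ryan \cite{BMR} derive
Slater's theorem from a semi-infinite theory of such eliminations. The
simplification consists in applying the device directly to the matrices, after
which no other step remains.

For the recovery theorem, the only earlier proof we know is that of \cite{HMB}.
It constructs three families of Lagrange multipliers and checks the
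Karush--Kuhn--Tucker conditions case by case. We show instead that the sparse
solution minimizes each row sum separately, so the maximum in the norm needs no
analysis. The ingredients have predecessors. The possibility of cancelling $A$
is noted in the remark following \cite[Theorem~11]{HMB}, although the proof
there does not proceed this way. Our test vector occurs inside the multipliers
of \cite{HMB}, and it is the certificate of Fuchs \cite{Fuchs} for a support of
size one.

\subsection{Organization of this Note}

Section~\ref{sec:form} introduces the variational problems and proves the
equivalence theorem. Section~\ref{sec:rec} proves the recovery theorem and
discusses uniqueness. No proof relies on a cited result.

\section{Formulations and Their Equivalence}\label{sec:form}

We first fix the problems to be compared and then pass from the constrained
problem to the penalized one.

\subsection{Problem Formulations}

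Let $G$ be the convex set of $M\times N$ matrices with nonnegative entries. On
$G$ the norm $\nrm{U}$ is the largest row sum. For a convex functional
$F\colon G\to\R$ we consider the penalized problem
\begin{equation}\label{eq:pen}
  \min_{U\in G}\;F(U)+\alpha\nrm{U}
\end{equation}
and the row-constrained problem
\begin{equation}\label{eq:con}
  \min_{U\in G}\;F(U)\st\sum_{j=1}^N u_{ij}\le\tilde v\quad\text{for all }i .
\end{equation}
A third formulation in \cite{HMB} minimizes $F(U)+v$ over $U\in G$ and $v\ge0$
subject to $\alpha\sum_j u_{ij}\le v$ for all $i$. For fixed $U$ the best choice
is $v=\alpha\nrm{U}$, so this is again problem \eqref{eq:pen}.

\subsection{Equivalence of Formulations}

\begin{thm}[From Row Constraints to a Penalty]\label{thm:equiv}
Let $F\colon G\to\R$ be convex, and let $\widehat U$ have the smallest
$\ell^{1,\infty}$-norm among the minimizers of $F$ on $G$. Let
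$0<\tilde v<\nrm{\widehat U}$ and let $\bar U$ solve \eqref{eq:con}. Then
\begin{equation}\label{eq:alpha}
  \alpha:=\inf\left\{\frac{F(V)-F(\bar U)}{\tilde v-\nrm{V}}
  \;:\;V\in G,\ \nrm{V}<\tilde v\right\}
\end{equation}
is positive and finite, and $\bar U$ solves \eqref{eq:pen} for this $\alpha$.
\end{thm}

\begin{proof}
The matrix $V=0$ is admissible in \eqref{eq:alpha}, and all quotients are
nonnegative because $\bar U$ solves \eqref{eq:con}. Hence $0\le\alpha<\infty$.
For the convex functions $f(U):=F(U)-F(\bar U)$ and $g(U):=\nrm{U}-\tilde v$ we
claim that
\begin{equation}\label{eq:key}
  f(U)+\alpha\,g(U)\ge0\qquad\text{for all }U\in G .
\end{equation}
If $g(U)<0$, this holds by the definition of $\alpha$. If $g(U)\ge0$, take any
$V\in G$ with $g(V)<0$ and put
\[
  s:=\frac{g(U)}{-g(V)}\ge0,\qquad Z:=\frac{U+sV}{1+s}\in G .
\]
Then $(1+s)g(Z)\le g(U)+s\,g(V)=0$. Thus $Z$ is feasible for \eqref{eq:con},
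and therefore
\[
  0\le(1+s)f(Z)\le f(U)+s\,f(V)=f(U)+\frac{f(V)}{-g(V)}\,g(U).
\]
Taking the infimum over $V$ gives \eqref{eq:key}. Consequently
\begin{equation}\label{eq:chain}
  F(U)+\alpha\nrm{U}\;\ge\;F(\bar U)+\alpha\tilde v
  \;\ge\;F(\bar U)+\alpha\nrm{\bar U}
  \qquad\text{for all }U\in G,
\end{equation}
so $\bar U$ solves \eqref{eq:pen}. If $\alpha$ were zero, $\bar U$ would
minimize $F$ on $G$ with $\nrm{\bar U}\le\tilde v<\nrm{\widehat U}$, contrary to
the choice of $\widehat U$.
\end{proof}

\begin{rem}[Hypotheses]
Theorem~\ref{thm:equiv} contains \cite[Theorem~7]{HMB}, where $F$ is a
nonnegative convex functional on all of $\R^{M\times N}$ that is also assumed to
be continuous and to have bounded sublevel sets.

As in \cite[Lemmas~5 and~6]{HMB}, the minimizer $\widehat U$ is taken in $G$.
The statement requires this reading. Indeed, for $M=1$, $N=2$ and
$F(u)=(u_1-1)^2+(u_2+2)^2$, the minimizer over $\R^2$ has norm $3$. Yet the
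solution $(1,0)$ of \eqref{eq:con} with $\tilde v=2$ solves \eqref{eq:pen} for
no $\alpha>0$.
\end{rem}

\begin{rem}[Solution Sets]
The number \eqref{eq:alpha} depends on $\bar U$ only through the optimal value
$F(\bar U)$, so the same $\alpha$ serves all solutions of \eqref{eq:con}.
Choosing $U=\bar U$ in \eqref{eq:chain} gives $\nrm{\bar U}=\tilde v$.
Conversely, a solution $U$ of \eqref{eq:pen} with $\nrm{U}=\tilde v$ satisfies
$F(U)=F(\bar U)$. The solutions of \eqref{eq:con} are therefore exactly the
solutions of \eqref{eq:pen} that have norm $\tilde v$.
\end{rem}

\begin{rem}[The Scalar Case]\label{rem:jump}
For $M=N=1$ the theorem says that the graph of $F$ has a supporting line of
negative slope at $\tilde v$. Every proof has to establish at least this fact,
and the proof above has the same steps as its textbook proof by secant slopes.

The scalar case also shows why one cannot argue by continuity in $\alpha$. For
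$F(u)=|u-1|$ the solution set of \eqref{eq:pen} is $\{1\}$ if $0<\alpha<1$, it
is $[0,1]$ if $\alpha=1$, and it is $\{0\}$ if $\alpha>1$. Contrary to
\cite[Lemma~3]{HMB}, the norm of a minimizer is thus not determined by $\alpha$,
and no choice of minimizers makes it continuous. Formula \eqref{eq:alpha} gives
the correct value $\alpha=1$ for every $\tilde v\in(0,1)$.
\end{rem}

\section{Exact Recovery of Locally 1-Sparse Matrices}\label{sec:rec}

We now turn to exact data. For parameters $\alpha,\beta\ge0$ the model of
\cite{HMB} is
\begin{equation}\label{eq:exact}
  \min_{U\in G,\;v\ge0}\;\beta\sum_{i=1}^M\sum_{j=1}^N u_{ij}+v
  \st AUB^T=W,\quad\alpha\sum_{j=1}^N u_{ij}\le v\ \text{ for all }i .
\end{equation}

\subsection{Recovery under the Scaling Condition}

\begin{thm}[Recovery of Locally 1-Sparse Matrices]\label{thm:rec}
Let $\widehat U\in G$ satisfy $A\widehat UB^T=W$. Suppose that its $i$th row has
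the entry $c_i\ge0$ in column $J(i)$ and zeros elsewhere. Let $A^T$ be
surjective, and assume that
\begin{equation}\label{eq:scal}
  \lVert b_{J(i)}\rVert_2=1\quad\text{and}\quad
  |\ip{b_{J(i)}}{b_j}|\le1\qquad\text{for all }i,j .
\end{equation}
Then $(\widehat U,\ \alpha\max_i c_i)$ solves \eqref{eq:exact}.
\end{thm}

\begin{proof}
The stated pair is feasible. Let $(U,v)$ be any feasible pair. Since $A^T$ is
surjective, $A$ is injective, so $UB^T=\widehat UB^T$. The $i$th row of this
identity reads $\sum_j u_{ij}b_j=c_i\,b_{J(i)}$. Taking the inner product with
$b_{J(i)}$ and using \eqref{eq:scal} and $u_{ij}\ge0$, we find
\begin{equation}\label{eq:row}
  c_i=\sum_{j=1}^N u_{ij}\ip{b_{J(i)}}{b_j}\le\sum_{j=1}^N u_{ij}
  \qquad\text{for all }i .
\end{equation}
Hence $\beta\sum_i c_i\le\beta\sum_{i,j}u_{ij}$ and $\alpha\max_i c_i\le v$.
Adding these two inequalities proves the theorem.
\end{proof}

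\begin{rem}[Hypotheses]
Theorem~\ref{thm:rec} contains \cite[Theorem~11]{HMB}. There $\widehat U$ is
introduced as a solution of the $\ell^{0,\infty}$-problem with the constraints
$U\in G$ and $AUB^T=W$, and we have used only that it is feasible. As in
\cite{HMB}, the unused columns of $B$ need not be normalized.
\end{rem}

\subsection{Uniqueness}

The theorem in \cite{HMB} does not exclude further minimizers. The equality case
of \eqref{eq:row} gives a condition that does.

\begin{cor}[Unique Recovery]\label{cor:unique}
In the setting of Theorem~\ref{thm:rec}, let $\beta>0$ and let
$\ip{b_{J(i)}}{b_j}<1$ for all $i$ and all $j\ne J(i)$. Then
$(\widehat U,\ \alpha\max_i c_i)$ is the only solution of \eqref{eq:exact}.
\end{cor}

\begin{proof}
If $(U,v)$ is a solution, the last two inequalities in the preceding proof are
equalities. Thus $v=\alpha\max_i c_i$, and since $\beta>0$, equality holds in
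\eqref{eq:row} for each $i$. This means
$\sum_j u_{ij}\bigl(1-\ip{b_{J(i)}}{b_j}\bigr)=0$. All terms are nonnegative, so
$u_{ij}=0$ for $j\ne J(i)$. Now \eqref{eq:row} gives $u_{iJ(i)}=c_i$.
\end{proof}

\begin{rem}
The conditions on $B$ hold whenever its columns are distinct unit vectors,
however coherent they are. The assumption $\beta>0$ cannot be omitted. Take
$A=I_2$ and
\[
  B=\begin{pmatrix}1&0&\frac1{\sqrt2}\\[2pt]0&1&\frac1{\sqrt2}\end{pmatrix},
  \qquad
  \widehat U=\begin{pmatrix}2&0&0\\0&0&1\end{pmatrix},
  \qquad
  U=\begin{pmatrix}2&0&0\\ \frac1{\sqrt2}&\frac1{\sqrt2}&0\end{pmatrix}.
\]
Then $UB^T=\widehat UB^T$ and $\nrm{U}=\nrm{\widehat U}=2$. For $\beta=0$ both
$(\widehat U,2\alpha)$ and $(U,2\alpha)$ therefore solve \eqref{eq:exact}.
\end{rem}

\section{Conclusions}

Each of the two theorems of Heins, Moeller and Burger reduces to one elementary
inequality. The equivalence of the formulations follows from \eqref{eq:key},
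which needs only the definition of convexity and comes with a formula for the
regularization parameter. Exact recovery follows from \eqref{eq:row}, which says
that the locally 1-sparse solution has the smallest possible sum in every row.
This also explains the role of the additional $\ell^{1,1}$-term: it forces
equality in all rows, including those that do not affect the maximum, and so
yields uniqueness for dictionaries of distinct unit vectors.

\end{document}
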